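# The Cost of Minimal Homogeneous Generators: Lower Bounds for SO(3) × SO(2) via Register Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Kileel build equivariant models from minimal homogeneous generators, which they encode by isotypic data and select by rank computations, when possible modulo a prime. We determine the worst-case cost of minimality for the fixed group $\mathrm{SO}(3)\times\mathrm{SO}(2)$. Our examples have spins at most two and exponentially large $\mathrm{SO}(2)$ frequencies, written in binary. First, deciding from its isotypic data whether an invariant is redundant is PSPACE-complete. Second, there are examples of dimension and degree $O(k)$ for which modular rank selection fails at every prime between $5$ and $2^k$. Third, there are examples of the same size on which a polynomial model in any normalized minimal generating set needs doubly exponential coefficients to approximate some bounded polynomial target. A redundant generating set needs only coefficients of size $2^{O(k^2)}$. Upper bounds show that the last two results have the correct order of growth. All three lower bounds follow from one simulation of programs inside the invariant algebra.

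## 1 Introduction

A periodic motion in space has no preferred orientation and no preferred starting time. A quantity predicted from it, such as an average energy, should therefore be unchanged by rotations and time shifts. These transformations form the group
$$G=\mathrm{SO}(3)\times\mathrm{SO}(2).$$
Its complex irreducible representations $H_{\lambda,\omega}$ are indexed by a *spin* $\lambda\in\mathbb N_0$ and a *frequency* $\omega\in\mathbb Z$. We realize $H_{\lambda,\omega}$ as the binary forms of degree $2\lambda$, with monomial coefficients as coordinates. An input space is a direct sum
$$X=\bigoplus_j H_{\lambda_j,\omega_j},\qquad n=\dim_{\mathbb C}X.$$
Let $\mathcal R$ be its algebra of invariant polynomials, and let $\mathcal R_+$ be the ideal of invariants without constant term. Elements of $\mathcal R_+^2$ are called *decomposable*. By the graded Nakayama lemma, homogeneous invariants generate $\mathcal R$ minimally exactly when they form a basis of $\mathcal R_+/\mathcal R_+^2$.

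Liu and Kileel [1] use minimal generators as features for learning. Their algorithm lists candidates by *isotypic data*, which consist of tableaux and networks of Clebsch–Gordan tensors. It then discards redundant candidates by rank computations. When the tensors are integral, the ranks are computed modulo the heuristically chosen prime $65521$. They ask whether redundancy can be recognized from the isotypic data directly. They also ask how minimality affects coefficient models of limited expressivity.

We prove lower bounds for both questions and for the choice of prime. Implied constants are absolute throughout.

**Theorem 1.1 (Redundancy).** *Suppose we are given $X$, with spins in unary and frequencies in binary, and isotypic data for an invariant $Q$ of positive degree. Deciding whether $Q$ is decomposable is PSPACE-complete. It remains so when all spins are at most $2$ and the summands of $X$ are pairwise non-isomorphic.*

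*Proof.* See Section 4.1 and Appendix A.1. ∎

Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither redundancy nor irredundancy has short, efficiently checkable certificates.

Next, let $\mathcal R_{\mathbb Z}$ be the ring of invariants with integer coefficients, and put $\mathcal Q=\mathcal R_{\mathbb Z,+}/\mathcal R_{\mathbb Z,+}^2$. Call a prime $p$ *bad in degree $D$* if the graded piece $\mathcal Q^D$ has an element of order $p$. Equivalently, $\mathcal R_{\mathbb Z}/p\mathcal R_{\mathbb Z}$ needs more generators in degree $D$ than $\mathcal R$ does.

**Theorem 1.2 (Bad primes).**

*(i) For every $k\ge1$ there are a representation $X$ and a degree $D=O(k)$ such that every prime $5\le p\le 2^k$ is bad in degree $D$. More generally, so is every prime $p\ge5$ dividing some $2^m-1$ with $1\le m<2^k$. Here $X$ has dimension $O(k)$, spins at most $2$, and frequencies of size $2^{O(k)}$.*

*(ii) For every $X$ and $D$, at most $2^{O(n+D)}$ primes are bad in some degree at most $D$.*

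*Proof.* See Section 4.2 and Appendix A.2. ∎

By Chebyshev's estimates for the number of primes, it follows that $\Theta(n+D)$ bits are necessary and sufficient, in the worst case, for a random prime to be good with high probability.

For the last result, regard $X$ as a real representation. Let $\|\cdot\|_\infty$ be the supremum on the unit ball of the invariant norm given by $\sum_{j,i}|f_{j,i}|^2/\binom{2\lambda_j}{i}$, where the $f_{j,i}$ are the coordinates. Call homogeneous real invariants $r_1,\dots,r_R$ *normalized* if $\|r_j\|_\infty\le1$ for all $j$. The scalar polynomial model of [1, Eq. (1)], with degree cutoff $D'$, is
$$F_\theta=\sum_{\deg r^\alpha\le D'}\theta_\alpha r^\alpha,\qquad r^\alpha=r_1^{\alpha_1}\cdots r_R^{\alpha_R}.\tag{1}$$

**Theorem 1.3 (Coefficient size).**

*(i) For every $k\ge1$ there are $X$ and $D$, obeying the size bounds of Theorem 1.2(i), with the following property. Let $D'\ge D$, and let $r_1,\dots,r_R$ be any normalized minimal homogeneous generators of the real invariant algebra through degree $D'$. Then some invariant polynomial $F$ of degree at most $D'$ with $\|F\|_\infty=1$ satisfies*
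$$\|F-F_\theta\|_\infty\le\tfrac12\quad\Longrightarrow\quad\max_\alpha|\theta_\alpha|\ge2^{2^k-O(k^2)}.$$

*(ii) For every $X$ and $D$, some normalized minimal generating set represents every invariant $F$ of degree at most $D$ with $\|F\|_\infty\le1$ exactly, using coefficients of size at most $2^{2^{O(n+D)}}$. If minimality is not required, coefficients of size $2^{O((n+D)^2)}$ suffice.*

*Proof.* See Section 5 and Appendix A.3. ∎

Our main technical contribution is Theorem 3.3, which builds exponentially large linear systems into $\mathcal R_+/\mathcal R_+^2$. The difficulty is that we may choose only spins and frequencies. The group then dictates which products occur.

Section 2 places the results among earlier ones. Section 3 develops the simulation. Section 4 applies it to redundancy and bad primes, and Section 5 to learning. Section 6 lists limitations and open questions. Appendix A proves the upper bounds, and Appendix B proves the statements of Section 3.

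## 2 Related phenomena in prior works

**Example 2.1 (The circle alone).** For $\mathrm{SO}(2)$, an invariant monomial is decomposable exactly when it has a proper nonconstant invariant divisor [1, Corollary 4.1]. Redundancy is therefore in NP. Durand, Hermann and Juban [2] showed that the corresponding Hilbert basis membership problem for linear Diophantine systems is coNP-complete. No prime is bad, because products of monomials are monomials.

**Example 2.2 (Rotations alone).** For $\mathrm{SO}(3)$ with spins at most $2$, Weyl's polarization theorem [3] bounds the degrees of minimal generators by an absolute constant. Redundancy is then decidable in polynomial time. So the hardness in Theorem 1.1 comes from the interaction of the two factors.

**Example 2.3 (Polynomial ideals).** Mayr and Meyer [4] simulate counter machines by binomial ideals, and membership in homogeneous ideals is PSPACE-complete [5]. We borrow two ideas from this literature: reading machine steps as equations, and producing large numbers by repeated squaring. In those problems the equations are supplied as input. Here they must be forced by a representation of a fixed group.

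**Example 2.4 (Complexity of generators).** Lower bounds are known for the number of generating invariants [6], for their degrees [7], and, conditionally, for their circuit size [8]. Evaluating highest weight vectors given by tableaux is also hard [9]. These results do not concern the decomposability of a given invariant, or the coefficients in its expansion.

**Example 2.5 (Dependence on the characteristic).** Knop [10] proved that the Noether number of a finite group takes its characteristic zero value at all but finitely many primes. Theorem 1.2 is closer in spirit to Williamson's exponentially large torsion in Schubert calculus [11] and to Vakil's universality theorems [12]. We know of no earlier result of this kind for the generators of invariant rings of a fixed group.

## 3 Register programs inside the invariant algebra

Invariance under $\mathrm{SO}(3)$ is equivalent to invariance under $\mathrm{SL}_2(\mathbb C)$ acting on the variables $z_1,z_2$ of the forms. The Clebsch–Gordan maps are the transvectants [13]
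$$(f,g)_r=\sum_{i=0}^r(-1)^i\binom ri\,\bigl(\partial_1^{r-i}\partial_2^if\bigr)\bigl(\partial_1^i\partial_2^{r-i}g\bigr).$$
We grade polynomials by their degree in each summand of $X$, and write $g^\delta$ for the component of multidegree $\delta$. Invariance under $\mathrm{SO}(2)$ means that every nonzero component has total frequency zero. Let $\|g\|_1$ be the sum of the absolute values of the coefficients of $g$, and put $\Lambda=\mathbb Z[1/6]$.

### 3.1 Register programs

**Definition 3.1.** A *register program* $\mathcal P$ has finitely many variables called *locations*, and $\ell$ *bits*. Bit $j$ has two variables $u_j,\bar u_j$, its *literals*, which stand for the values $1$ and $0$. The program also has finitely many *instructions*, each a polynomial of one of two types:

- an *exchange* $c\beta-c'\beta'$, where $c,c'$ are locations and $\beta,\beta'$ are literals of the same bit;
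- a *sum* $c-c'-c''$, where $c,c',c''$ are locations.

The variables in an instruction need not be distinct. The size $|\mathcal P|$ is the total number of locations, bits and instructions.

A *configuration* $[c,u]$ is the product of a location $c$ with one literal for each bit, the literals spelling $u\in\{0,1\}^\ell$. Write $\Gamma$ for the set of configurations. A *program relation* is a product of an instruction and a monomial whose terms are configurations. We write $\sim$ for equality in $\mathbb C^\Gamma$ modulo the span of the program relations.

**Example 3.2 (Doubling counter).** Take $k$ bits, read as an integer $0\le u<2^k$, and locations $a,c_0,\dots,c_k$. Use the instructions
$$c_0-a-a,\qquad c_ju_j-c_{j+1}\bar u_j,\qquad c_j\bar u_j-au_j\qquad(0\le j<k).\tag{2}$$
The exchanges propagate a carry, so $2[a,u]\sim[c_0,u]\sim[a,u+1]$ for $u<2^k-1$. Hence
$$[a,u]\sim2^u[a,0].\tag{3}$$
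All instructions in (2) vanish under the substitution
$$a\mapsto1,\qquad\bar u_j\mapsto1,\qquad u_j\mapsto2^{2^j},\qquad c_j\mapsto2^{2^j}.\tag{4}$$

**Theorem 3.3 (Simulation).** *From a register program $\mathcal P$ one can compute in polynomial time a representation $X$ and a multidegree $\delta$ of total degree $D=O(|\mathcal P|)$. The representation has dimension $O(|\mathcal P|)$, pairwise non-isomorphic summands, spins at most $2$, and frequencies of size $2^{O(|\mathcal P|)}$. There are invariants $I_\gamma\in\mathcal R^\delta$ for $\gamma\in\Gamma$, and a linear map $\Psi:\mathcal R\to\mathbb C^\Gamma$ vanishing in all multidegrees other than $\delta$, such that:*

*(a) $\Psi(I_\gamma)=\gamma$ and $\Psi(\mathcal R_{\mathbb Z})\subseteq\Lambda^\Gamma$. Each $I_\gamma$ has coefficients in $\Lambda$, and $\|I_\gamma\|_1\le2^{O(|\mathcal P|)}$.*

*(b) $I_\gamma$ is decomposable if and only if $\gamma\sim0$.*

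*(c) For $g,h\in\mathcal R_+$, one can write $\Psi(gh)=\sum_\rho t_\rho\rho$, summed over program relations, with $\sum_\rho|t_\rho|\le\|g\|_1\|h\|_1$. If $g,h\in\mathcal R_{\mathbb Z}$, one can take $t_\rho\in\Lambda$.*

*(d) From $\gamma$ one can compute in polynomial time isotypic data for an invariant congruent to a nonzero multiple of $I_\gamma$ modulo $\mathcal R_+^2$.*

*Sketch.* We compile $\mathcal P$ into relations between pairs of binary quartics (Proposition 3.6). We then choose frequencies so that the only products in multidegree $\delta$ are those imposing these relations (Proposition 3.5). The full proof is in Appendix B.3. ∎

### 3.2 Rule systems

**Definition 3.4.** A *rule system* has *sites* $1,\dots,q$, an integer $W\ge0$, and a nonempty set of *rules*. A rule is a polynomial in variables $\xi_{s,i}$, where $s$ is a site and $i\in\{0,\dots,4\}$ is a *label*. It is either a *ban* $\xi_{s,i}$ or a *coupling*
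$$\kappa(s,s',w)=\sum_{i=0}^w(-1)^i\xi_{s,i}\,\xi_{s',w-i},\qquad s\ne s',\quad1\le w\le4.$$
A *state* is a monomial $\xi^\sigma=\prod_s\xi_{s,\sigma_s}$ with $\sum_s\sigma_s=W$. A *rule relation* is a product of a rule and a monomial whose terms are states.

We attach a representation $X$ to a rule system. It contains two binary quadratics $A,B$ and, for each site, a binary quartic
$$f_s=\sum_{i=0}^4\frac{\xi_{s,i}}{(4-i)!}\,z_1^{4-i}z_2^i.$$
Write $(S;\alpha,\beta)$ for the multidegree that is $1$ in $f_s$ for $s\in S$, zero in the other quartics, $\alpha$ in $A$, and $\beta$ in $B$. Put $d=(\{1,\dots,q\};2q,W)$. Let $\mathcal E$ be the following set of multidegrees.

| Origin | Multidegree |
|---|---|
| ban $\xi_{s,i}$ | $(\{s\};2,i)$ |
| coupling $\kappa(s,s',w)$ | $(\{s,s'\};4-w,0)$ |
| discriminants of $A$ and $B$ | $(\emptyset;2,0)$ and $(\emptyset;0,2)$ |

Put $L=2q+W+5$ and $\Omega=2^qL^2$. Give $f_s$, $A$ and $B$ the frequencies $2^{s-1}$, $2^q$ and $2^qL$. On multidegrees $c=(S;\alpha,\beta)$ with $\alpha,\beta<L$, the total frequency $\omega(c)$ is then injective, and $0\le\omega(c)<\Omega$.

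Finally, $X$ contains scalars $y_0$, $y_\infty$, and $y_e$ for $e\in\mathcal E$. Let $\delta$ extend $d$ by degree $1$ in each scalar. Give $y_0$ frequency $\Omega$ and $y_e$ frequency $-\Omega-\omega(e)$. Give $y_\infty$ the frequency $\omega_\infty$ that makes the total frequency of $\delta$ zero. Since $|\mathcal E|\ge3$, we have $\omega_\infty>\Omega$, so the summands are pairwise non-isomorphic.

Let $\mathrm{ev}$ be the substitution that sets $A=z_2^2$, $B=z_1^2$, and every scalar equal to $1$.

**Proposition 3.5 (From rules to invariants).** *The map $\mathrm{ev}$ sends $\mathcal R^\delta$ into the span of the states, and it sends integer polynomials to polynomials over $\Lambda$. Moreover:*

*(i) Each state $\xi^\sigma$ equals $\mathrm{ev}(I_\sigma)$ for some $I_\sigma\in\mathcal R^\delta$ with coefficients in $\Lambda$ and $\|I_\sigma\|_1\le2^{O(q)}$.*

*(ii) An invariant $g\in\mathcal R^\delta$ is decomposable if and only if $\mathrm{ev}(g)$ is a linear combination of rule relations.*

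*(iii) For $g,h\in\mathcal R_+$, the polynomial $\mathrm{ev}((gh)^\delta)$ is a combination of rule relations whose coefficients have absolute sum at most $\|g\|_1\|h\|_1$. The coefficients lie in $\Lambda$ if $g,h\in\mathcal R_{\mathbb Z}$.*

*Proof.* See Appendix B.1. ∎

**Proposition 3.6 (From programs to rules).** *From $\mathcal P$ one can compute in polynomial time a rule system with $O(|\mathcal P|)$ sites and rules and with $W=\ell+2$. There are linear maps $\iota$ and $\psi$, defined over $\mathbb Z$, between the span of the configurations and the span of the states, such that:*

*(i) $\iota$ sends configurations to states, and $\psi\iota$ is the identity;*

*(ii) $\iota$ sends each program relation to a combination of rule relations;*

*(iii) $\psi$ sends each rule relation to zero or, up to sign, to a program relation.*

*Proof.* See Appendix B.2. ∎

### 3.3 Extensions of the basic construction

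**Proposition 3.7.** *The hardness in Theorem 1.1 and the bad primes in Theorem 1.2(i) also occur for complexifications of real representations. They occur as well for covariant modules with one-dimensional output, where decomposable means lying in $\mathcal R_+\mathcal M$.*

*Proof.* Both results are proved within the multidegree $\delta$. Adding the conjugate of $X$ gives the complexification of a real representation and changes nothing in that multidegree.

For covariants, write $X=X'\oplus H_{0,\omega_\infty}$ and take $Y=H_{0,-\omega_\infty}$. Multiplication by $y_\infty$ identifies the covariant module $\mathcal M(X',Y)$ with the invariants of $X$ that are linear in $y_\infty$. It identifies $\mathcal R_+(X')\mathcal M(X',Y)$ with the decomposable ones. Both identifications hold over $\mathbb Z$. ∎

The examples also apply to any group that maps onto $G$, such as $\mathrm U(2)$ or $\mathrm O(3)\times\mathrm{SO}(2)$.

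## 4 Lower bounds from specific programs

### 4.1 Turing machines and redundancy

We prove the hardness in Theorem 1.1. It is PSPACE-hard to decide whether a given deterministic Turing machine accepts, when it is confined to a binary tape of $\ell$ cells with given initial contents.

Take one bit for each cell. Take one location for each pair consisting of a machine state and a head position. A step that reads the literal $\beta$ at location $c$, writes $\beta'$, and moves to location $c'$ becomes the exchange $c\beta-c'\beta'$. Accepting locations have no outgoing steps. For each accepting location $c$, add the sum $c-c-c$, which forces $[c,u]\sim0$ for all $u$.

Let $\gamma$ be the initial configuration. If the machine accepts, following its run gives $\gamma\sim0$.

Conversely, define a linear functional to be $0$ on the configurations from which the machine accepts and $1$ on all others. By determinism, it annihilates every program relation. So $\gamma\not\sim0$ if the machine does not accept.

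Theorem 3.3(b) and (d) now give isotypic data for an invariant that is decomposable exactly when the machine accepts. ∎

### 4.2 Cyclic counters and bad primes

We prove Theorem 1.2(i). Add to the doubling counter a second register of $k$ bits, with literals $v_j,\bar v_j$. Add locations $b_1,\dots,b_{k-1}$ and $b'_0,\dots,b'_{k-1}$, and put $b_0=b_k=a$. Add the exchanges
$$b_j\bar v_j-b_{j+1}\bar v_j,\qquad b_jv_j-b'_jv_j,\qquad b'_ju_j-b_{j+1}\bar u_j\qquad(0\le j<k).\tag{5}$$
The program has size $O(k)$. Let $X$ and $D$ be given by Theorem 3.3.

Fix $1\le m<2^k$ and a prime $p\ge5$ dividing $2^m-1$. When both registers hold $m$, the instructions (5) clear the first register one bit at a time. Thus $[a,m,m]\sim[a,0,m]$. Together with (3), this gives
$$(2^m-1)\gamma\sim0\qquad\text{for }\gamma=[a,0,m].$$
So $I_\gamma$ is decomposable over $\mathbb C$.

Choose $t$ such that $I=6^tI_\gamma$ has integer coefficients. Invariants are defined by rational linear equations, so $\mathcal Q\otimes\mathbb C=\mathcal R_+/\mathcal R_+^2$. The class of $I$ therefore has finite order in $\mathcal Q^D$.

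To see that $p$ divides this order, let $m_j$ be the binary digits of $m$. Extend (4) to a substitution $\chi$ with values in $\mathbb F_p$ by
$$v_j\mapsto m_j,\qquad\bar v_j\mapsto1-m_j,\qquad b_j\mapsto2^{m\bmod2^j},\qquad b'_j\mapsto2^{(m\bmod2^{j+1})-2^j}.$$
This agrees with $b_0=b_k=a\mapsto1$, because $2^m=1$ in $\mathbb F_p$. All instructions in (5) vanish under $\chi$, as one checks separately for $m_j=0$ and $m_j=1$.

By Theorem 3.3(a) and (c), $\chi\circ\Psi$ induces a homomorphism $\mathcal Q^D\to\mathbb F_p$. It sends $I$ to $6^t\ne0$, so $p$ is bad. Fermat's little theorem, with $m=p-1$, covers every prime $5\le p\le2^k$. ∎

**Corollary 4.1.** *Take $X$, $D$ and $p$ as in Theorem 1.2(i). Run [1, Algorithm 3.9] for invariants, with cutoff at least $D$, integer Clebsch–Gordan tensors in the monomial bases, and ranks computed modulo $p$. For every choice of probes, the run either fails or returns a set that is not minimal.*

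*Proof.* The run succeeds in degree $D$ only if the evaluation matrix reaches rank $\dim\mathcal R^D$. The products and the selected candidates must then span $\mathcal R_{\mathbb Z}^D/p\mathcal R_{\mathbb Z}^D$. So the number of selected candidates is at least
$$\dim_{\mathbb F_p}\mathcal Q^D/p\mathcal Q^D>\operatorname{rank}\mathcal Q^D.$$
The right side is the number of minimal generators of degree $D$. ∎

The case $k=16$ includes $p=65521$.

## 5 Consequences for the learning pipeline

We prove Theorem 1.3(i). A polynomial on the real space $X$ is a polynomial in the coordinates and their conjugates, and we extend $\|\cdot\|_1$ accordingly. By Lemma A.2, on polynomials of degree at most $D$ the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ agree up to a factor $K=2^{O((n+D)^2)}$.

**The program.** Add locations $b_1,\dots,b_k$ to the doubling counter, and put $b_0=a$. Add the instructions
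$$b_j\bar u_j-b_{j+1}\bar u_j\quad(0\le j<k),\qquad b_k-b_k-b_k.$$
Let $X$ and $D$ be given by Theorem 3.3, so that $K=2^{O(k^2)}$. We have $[a,0]\sim[b_k,0]\sim0$. By (3), the configuration $\gamma=[a,2^k-1]$ also satisfies $\gamma\sim0$. Hence
$$F_0=I_\gamma+\overline{I_\gamma}$$
is decomposable in the real invariant algebra, and $\|F_0\|_\infty\le2^{O(k^2)}$.

**A functional that is small on products.** Define a linear functional $\chi$ by
$$\chi[c_j,u]=2^{u+2^j},\qquad\chi[b_j,u]=\begin{cases}2^u&\text{if }2^j\mid u,\\0&\text{otherwise.}\end{cases}$$
In particular, $\chi[a,u]=2^u$. This functional annihilates the relations from every instruction except the last. On the relations from the last instruction it takes the values $0$ and $-1$.

Extend $\Psi$ by zero on components that involve conjugate coordinates, and put $\phi=\operatorname{Re}(\chi\circ\Psi)$. The conjugate-free part of a product of invariants is the product of their conjugate-free parts, and these lie in $\mathcal R$. Theorem 3.3(a) and (c) therefore give
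$$\phi(F_0)=2^{2^k-1},\qquad|\phi(gh)|\le K^2\|g\|_\infty\|h\|_\infty\tag{6}$$
for homogeneous real invariants $g,h$ whose degrees are positive and sum to $D$.

**The target.** By minimality, the real invariants of degree $D$ are the direct sum of the decomposable ones and the span of the generators of degree $D$. So we may define a functional $\phi'$ on the invariants of degree at most $D'$ as follows. It equals $\phi$ on decomposable invariants of degree $D$. It is zero on the generators of degree $D$ and in all other degrees.

By (6), $|\phi'(r^\alpha)|\le K^2$ for every $\alpha$. On the other hand, the operator norm with respect to $\|\cdot\|_\infty$ satisfies
$$\|\phi'\|\ge\frac{\phi(F_0)}{\|F_0\|_\infty}\ge2^{2^k-O(k^2)}.$$
Choose $F$ with $\|F\|_\infty=1$ and $\phi'(F)=\|\phi'\|$. If $\|F-F_\theta\|_\infty\le1/2$, then
$$\tfrac12\|\phi'\|\le\phi'(F_\theta)\le K^2\sum_{\deg r^\alpha=D}|\theta_\alpha|.$$
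There are at most $2^{2n+D}$ generators of degree at most $D$. The sum thus has at most $(1+2^{2n+D})^D=2^{O(k^2)}$ terms, and the claimed bound follows. ∎

## 6 Conclusion

For $\mathrm{SO}(3)\times\mathrm{SO}(2)$, the Nakayama step of [1] can carry out any polynomial-space computation. This one fact limits tests for redundancy, forces the prime to grow with the problem, and can make every minimal generating set badly conditioned. It also suggests two remedies: draw the prime at random with $O(n+D)$ bits, and allow redundant features when coefficient size is penalized.

These are worst-case statements. The examples use exponentially large frequencies, and the one for $p=65521$ is far too large to run. They do not call into question the $\mathrm{SO}(3)$ computations reported in [1].

Three questions remain. Do similar bounds hold for $\mathrm{SO}(3)$ alone when the spins grow? What is the complexity of redundancy when frequencies are written in unary? Does Theorem 1.3 have an analogue for coefficient functions that are not polynomials?

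## A Upper bounds

### A.1 Membership in PSPACE

Both $n$ and the degree $D$ of $Q$ are at most linear in the input length. Each coefficient of $Q$ is a sum of products of $O(D)$ transvectant entries. The sum runs over the permutations in the Young symmetrizers and the basis indices on the edges. Every edge has spin at most $nD$, so the entries have polynomially many bits. Each coefficient can therefore be computed in polynomial space.

By repeated Clebsch–Gordan decomposition, the invariants of degree $j$ are spanned by the chains
$$(\cdots((f_{i_1},f_{i_2})_{w_2},f_{i_3})_{w_3}\cdots,f_{i_j})_{w_j}$$
with final spin zero and total frequency zero. Here each $f_i$ is a summand of $X$. Form the matrix whose columns are the coefficient vectors of products of two chains of total degree $D$. It has exponential size, and its entries are computable in polynomial space. The invariant $Q$ is decomposable exactly when it lies in the column span.

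Solvability of rational linear systems is in uniform $\mathrm{NC}^2$ [14]. It can hence be decided in space $O(\log^2N)$ on inputs of length $N$ [15]. Running this algorithm, and recomputing entries when they are needed, uses polynomial space. ∎

### A.2 The number of bad primes

Call a number *moderate* if its absolute value is at most $2^{2^{O(n+D)}}$. By Hadamard's inequality, a determinant of order $2^{O(n+D)}$ with moderate entries is moderate.

**Lemma A.1.** *For $j\le D$, the group $\mathcal R_{\mathbb Z}^j$ is generated by polynomials with moderate coefficients.*

*Proof.* Consider the monomials of degree $j$ and total frequency zero. There are at most $2^{n+D}$ of them. Within their span, the invariants are the common kernel of the derivations induced by $z_1\partial_2$ and $z_2\partial_1$. These have integer matrices with entries of size at most $nD$.

Cramer's rule gives a basis of the kernel with moderate integer coefficients. This basis, together with the integer points of the parallelepiped it spans, generates $\mathcal R_{\mathbb Z}^j$. ∎

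It follows that $(\mathcal R_{\mathbb Z,+}^2)^j$ is generated by the columns of an integer matrix with moderate entries and rank $\varrho\le2^{n+D}$. The torsion of $\mathcal Q^j$ embeds in the torsion of the cokernel of this matrix. Its order therefore divides a nonzero minor of size $\varrho$, and so is moderate. A moderate positive integer has at most $2^{O(n+D)}$ prime factors. Summing over $j\le D$ proves Theorem 1.2(ii). ∎

### A.3 Coefficient bounds

**Lemma A.2.** *Let $g$ be a polynomial of degree at most $D$ in the coordinates and their conjugates. Then $K^{-1}\|g\|_1\le\|g\|_\infty\le K\|g\|_1$ with $K=2^{O((n+D)^2)}$.*

*Proof.* Each coordinate has modulus at most $2^n$ on the unit ball, which gives the upper bound. The ball contains the real cube of half-width $(2n)^{-1/2}$. By Markov's inequality, each partial derivative multiplies the supremum on this cube by at most $D^2\sqrt{2n}$. So each of the at most $2^{2n+D}$ coefficients is bounded by $(D^2\sqrt{2n})^D\|g\|_\infty$. ∎

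We now prove Theorem 1.3(ii). The complexified Lie algebra also acts on the conjugate coordinates by integer matrices with entries of size at most $n$. So the proof of Lemma A.1 applies to polynomials in both sets of coordinates. Passing from $g$ to $g+\bar g$ and $i(g-\bar g)$, we can span the real invariants by homogeneous polynomials with moderate Gaussian integer coefficients.

Choose minimal generators among these. Then choose monomials in the generators that form a basis of the invariants of degree at most $D$. These monomials have moderate Gaussian integer coefficients, and any nonzero minor of their coefficient matrix has modulus at least $1$. Since $\|F\|_1\le K$, Cramer's rule expands $F$ with moderate coefficients. Normalizing the generators multiplies each coefficient by at most $D$ moderate factors.

If minimality is not required, take an Auerbach basis of the real invariants in each degree at most $D$. This is a basis of unit vectors whose coordinate functionals have norm one. By Lemma A.2, each homogeneous component of $F$ has norm at most $K^2$. All coefficients are then at most $K^2$. ∎

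## B Proofs

### B.1 Proof of Proposition 3.5

Let $\mathcal S^c$ be the space of $\mathrm{SL}_2$-invariants of $(f_1,\dots,f_q,A,B)$ of multidegree $c$, taken to be zero if $c$ has a negative entry. Let $\mathbf y$ be the product of all the scalars. Then $\mathcal R^\delta=\mathbf y\mathcal S^d$.

**The products in multidegree $\delta$.** In a product of two multihomogeneous invariants with total multidegree $\delta$, exactly one factor omits $y_\infty$. Suppose this factor has multidegree $c\le d$ in the forms and degree $\epsilon\in\{0,1\}$ in $y_0$. Let $\mathcal F$ be the set of $e$ for which it contains $y_e$. Its total frequency vanishes, so
$$\omega(c)+\epsilon\Omega=\sum_{e\in\mathcal F}\bigl(\omega(e)+\Omega\bigr).$$
The left side is less than $(\epsilon+1)\Omega$, so $|\mathcal F|\le\epsilon$. If $\mathcal F$ is empty, the factor is constant. Otherwise $\mathcal F=\{e\}$ and $\epsilon=1$, and injectivity of $\omega$ gives $c=e$. Conversely, every element of $y_0y_e\mathcal S^e$ is invariant. Hence
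$$(\mathcal R_+^2)^\delta=\mathbf y\sum_{e\in\mathcal E}\mathcal S^e\,\mathcal S^{d-e}.\tag{7}$$

**The values of $\mathrm{ev}$.** The substitution $(z_1,z_2)\mapsto(tz_1,t^{-1}z_2)$ scales $\xi_{s,i}$ by $t^{4-2i}$. It scales $z_2^2$ by $t^{-2}$ and $z_1^2$ by $t^2$. So for $g\in\mathcal S^{(S;\alpha,\beta)}$, every monomial $\prod_{s\in S}\xi_{s,\sigma_s}$ of $\mathrm{ev}(g)$ satisfies
$$\sum_{s\in S}\sigma_s=2|S|-\alpha+\beta.\tag{8}$$
In particular, $\mathrm{ev}(\mathcal R^\delta)$ lies in the span of the states. We next determine $\mathrm{ev}(g)$ for $g\in\mathcal S^e$ with $e\in\mathcal E$.

- For the two discriminant multidegrees, (8) has no solution, so $\mathrm{ev}(g)=0$.
- For the multidegree of a ban, (8) shows that $\mathrm{ev}(g)$ is a multiple of that ban.
- For the multidegree of a coupling, (8) gives $\mathrm{ev}(g)=\sum_it_i\xi_{s,i}\xi_{s',w-i}$. Here $g$ does not involve $B$, and the shear $z_1\mapsto z_1+tz_2$ fixes $z_2^2$. The infinitesimal shear is the derivation $\xi_{s,i}\mapsto\xi_{s,i-1}$, with $\xi_{s,-1}=0$, and it must annihilate $\mathrm{ev}(g)$. Thus $t_{i+1}=-t_i$, and $\mathrm{ev}(g)$ is a multiple of the coupling.

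The map $\mathrm{ev}$ replaces each coordinate by $0$, by $1$, or by $\xi_{s,i}/(4-i)!$. So it does not increase $\|\cdot\|_1$, and it sends integer polynomials to polynomials over $\Lambda$.

Now expand $(gh)^\delta=\sum_{\delta'}g^{\delta'}h^{\delta-\delta'}$. In each nonzero term, one factor lies in some $y_0y_e\mathcal S^e$. That factor evaluates to zero or to a multiple of a rule, and rules have coefficients $\pm1$. The term therefore evaluates to a combination of rule relations with absolute coefficient sum at most $\|g^{\delta'}\|_1\|h^{\delta-\delta'}\|_1$. The coefficients lie in $\Lambda$ when $g$ and $h$ are integral. Summing over $\delta'$ proves (iii) and the forward direction of (ii).

**Lifting states.** Put $J=\frac14(A,B)_1$ and $P=\frac14(A,B)_2$. Define invariants $\eta_{s,i}$ by
$$\sum_{i=0}^4\frac{\eta_{s,i}}{(4-i)!}\,t^i=\frac1{576}\bigl(f_s,\,(A+2tJ+t^2PB)^2\bigr)_4.$$
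Then $\eta_{s,i}\in\mathcal S^{(\{s\};2,i)}$, and its coefficients lie in $\Lambda$. Under $\mathrm{ev}$ we have $J=-z_1z_2$ and $P=1$, so the right side becomes
$$\tfrac1{576}\bigl(f_s,(z_2-tz_1)^4\bigr)_4=f_s(1,t).$$
Hence $\mathrm{ev}(\eta_{s,i})=\xi_{s,i}$. The invariant $I_\sigma=\mathbf y\prod_s\eta_{s,\sigma_s}$ proves (i).

**Lifting relations.** If $\xi^\sigma$ is divisible by a ban, then $I_\sigma$ is decomposable by (7).

For a coupling $\kappa(s,s',w)$ with multidegree $e$, consider
$$T=\bigl((f_s,f_{s'})_w,\,A^{4-w}\bigr)_{8-2w}\in\mathcal S^e.$$
Its evaluation is a multiple of the coupling. The multiple is nonzero, as one sees by taking $f_s=z_1^4$ and $f_{s'}=z_1^{4-w}z_2^w$. Let $\sigma_j$ be labels on the other sites with sum $W-w$. Then
$$\mathbf y\,T\,P^w\prod_{j\ne s,s'}\eta_{j,\sigma_j}$$
has multidegree $\delta$ and is decomposable by (7). It evaluates to a nonzero multiple of the corresponding rule relation. So every rule relation is the evaluation of a decomposable invariant.

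**The kernel.** To finish (ii), it remains to show that $\mathbf yg$ is decomposable whenever $g\in\mathcal S^d$ and $\mathrm{ev}(g)=0$.

By invariance and homogeneity, such a $g$ vanishes whenever $A$ and $B$ are squares of independent linear forms. These points are dense in the variety defined by the two discriminants. The discriminants are irreducible and involve disjoint sets of variables, so they generate a prime ideal. Thus
$$g=\operatorname{disc}(A)\,g_1+\operatorname{disc}(B)\,g_2.$$
After averaging over $\mathrm{SO}(3)$ and taking multihomogeneous components, we may assume that $g_1$ and $g_2$ are invariants of the complementary multidegrees. Then $\mathbf yg$ lies in the right side of (7). ∎

### B.2 Proof of Proposition 3.6

Use one site for each location and each literal, one site $h$ for each exchange, and four sites $g_1,\dots,g_4$ for each sum. Assign to each site $s$ the polynomial $\sum_i\psi_{s,i}t^i$ in the following table.

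| Site | Polynomial |
|---|---|
| location $c$ | $1+ct^2$ |
| literal $\beta$ | $1+\beta t$ |
| $h$, for the exchange $c\beta-c'\beta'$ | $1+\beta't-ct^2-c\beta t^3$ |
| $g_1$, for the sum $c-c'-c''$ | $1+t-c't^2$ |
| $g_2$ | $1-ct-c''t^2$ |
| $g_3$ | $1+t-ct^2$ |
| $g_4$ | $1-ct$ |

Ban $\xi_{s,i}$ whenever $\psi_{s,i}=0$. For each exchange, use the couplings
$$\kappa(h,c,2),\qquad\kappa(h,\beta,3),\qquad\kappa(h,c',3),\qquad\kappa(h,\beta',1).\tag{9}$$
For each sum, use the couplings
$$\begin{gathered}\kappa(g_3,c,2),\quad\kappa(g_3,g_4,2),\quad\kappa(g_1,g_3,1),\quad\kappa(g_2,g_4,1),\\\kappa(g_1,g_2,2),\quad\kappa(g_1,c',2),\quad\kappa(g_2,c'',2).\end{gathered}\tag{10}$$

Let $\iota[c,u]$ be the state with label $2$ at $c$, label $1$ at the $\ell$ literals of $u$, and label $0$ elsewhere. Let $\psi$ be the substitution $\xi_{s,i}\mapsto\psi_{s,i}$, followed by deletion of all monomials that are not configurations. Then (i) is immediate.

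For (iii), the substitution sends $\kappa(h,c',3)$ to $c\beta-c'\beta'$. It sends $\kappa(g_1,g_2,2)$ to $c-c'-c''$. Reading off the table shows that it sends every other rule to zero. Each $\psi_{s,i}$ is zero or a signed monomial. So a rule relation goes to zero, or to an instruction times a signed monomial. An instruction is homogeneous in the locations and in the literals of each bit. The final deletion therefore keeps all of such a product or none of it.

For (ii), work modulo rule relations, so that every state with a banned label vanishes.

First consider an exchange, starting from a configuration divisible by $c\beta$. Applied in order, the couplings (9) give
$$\begin{aligned}\xi_{h,0}\xi_{c,2}&\equiv-\xi_{h,2}\xi_{c,0},&\qquad\xi_{h,2}\xi_{\beta,1}&\equiv\xi_{h,3}\xi_{\beta,0},\\\xi_{h,3}\xi_{c',0}&\equiv-\xi_{h,1}\xi_{c',2},&\xi_{h,1}\xi_{\beta',0}&\equiv\xi_{h,0}\xi_{\beta',1}.\end{aligned}$$
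After the first two moves, all locations and both literals of the bit have label $0$. So the last two moves apply even if $c=c'$ or $\beta=\beta'$. The two signs cancel, and the result is the configuration with $c\beta$ replaced by $c'\beta'$.

Now consider a sum. Keep the literals fixed, and list only the other nonzero labels. Applied in order, the couplings (10) give
$$\begin{aligned}(c{:}2)&\equiv-(g_3{:}2)\equiv-(g_3{:}1,g_4{:}1)\equiv-(g_1{:}1,g_4{:}1)\equiv-(g_1{:}1,g_2{:}1)\\&\equiv-(g_1{:}2)-(g_2{:}2)\equiv(c'{:}2)+(c''{:}2).\end{aligned}$$
This is the required relation. ∎

### B.3 Proof of Theorem 3.3

Apply Proposition 3.6 to $\mathcal P$, and then construct $X$ and $\delta$ as in Section 3.2. We have
$$n=5q+|\mathcal E|+8,\qquad D=3q+W+|\mathcal E|+2,$$
and every frequency has size at most $2|\mathcal E|\Omega$. This gives the stated bounds.

Put $\Psi(g)=\psi(\mathrm{ev}(g^\delta))$. Put $I_\gamma=I_\sigma$, where $\xi^\sigma=\iota\gamma$. Parts (a) and (c) follow by combining the two propositions. By Proposition 3.6, $\gamma\sim0$ holds exactly when $\iota\gamma$ is a combination of rule relations. So (b) follows from Proposition 3.5(ii).

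For (d), order the sites so that those with $\sigma_s=0$ come first. Define
$$C_0=A^{2q},\qquad C_s=(C_{s-1},f_s)_{4-\sigma_s},\qquad Q=\mathbf y\,(C_q,B^W)_{2W}.$$
The form $C_s$ has degree $4(q-s)+2(\sigma_1+\dots+\sigma_s)$. So all these transvectants are admissible, and $Q\in\mathcal R^\delta$.

The formula specifies isotypic data in the sense of [1, Definition 3.5]. Every tableau has one row. The only leaves of degree greater than one are the powers of $A$ and $B$. The core is the displayed tensor train, followed by multiplication by the scalars.

To find the coefficient of a state $\xi^\tau$ in $\mathrm{ev}(Q)$, up to a nonzero factor, substitute $f_s=z_1^{4-\tau_s}z_2^{\tau_s}$. Then $C_0=z_2^{4q}$. For $m\ge4$,
$$(z_2^m,f_s)_{4-\sigma_s}=\pm\bigl(\partial_2^{4-\sigma_s}z_2^m\bigr)\bigl(\partial_1^{4-\sigma_s}f_s\bigr).$$
This is zero if $\tau_s>\sigma_s$. It is a nonzero multiple of a power of $z_2$ if $\tau_s=\sigma_s$. Since $(z_2^{2W},z_1^{2W})_{2W}\ne0$, the coefficient of $\xi^\sigma$ is nonzero. Also, every state $\xi^\tau$ that occurs has $\tau_s=0$ at all sites with $\sigma_s=0$.

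The remaining sites are one location and $\ell$ literals. Their largest unbanned labels are $2$ and $1$, respectively, and their labels must sum to $\ell+2$. So every occurring state other than $\xi^\sigma$ has a banned label, and is thus a rule relation. By Proposition 3.5(ii), $Q$ is congruent to a nonzero multiple of $I_\gamma$ modulo $\mathcal R_+^2$. ∎
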